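\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\hr}{\hat r}
\newcommand{\cF}{\mathcal F}
\begin{document}

\title{The measurement cost of acceleration in iterative thresholding with functional feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The thresholding algorithm with functional feedbacks of Han, Li and Song (AdptNST+HT+$f$-FB) keeps $f(k)$ indices at iteration $k$, and is accelerated by letting $f$ grow quickly. This article studies what the acceleration costs in exact uniform recovery from noiseless data. For almost every $M\times N$ matrix with $N\geq M+2$, no choice of $f$ recovers all $s$-sparse vectors in fewer than $s$ iterations. A strictly increasing $f$ therefore needs $M\geq f(s)$. Conversely, suppose that the matrix is real Gaussian, that $N\geq M^{C}$ for a large absolute constant $C$, and that the $k$th increment of $f$ lies between $\min\{k,10^5\}$ and $\Delta$. Then $f(s)+C(s+\Delta)\log^5N$ measurements suffice with high probability. To leading order, a selected index thus costs one measurement, whereas restricted isometry arguments require of order $\log N$. For the recommended choice $f(k)=k^2$ and these Gaussian matrices, the largest uniformly recoverable sparsity is $\sqrt M-O(\log^5N)$.
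\end{abstract}

\section{Introduction}

Compressed sensing asks for an $s$-sparse vector $x$, given the measurements
\begin{equation}\label{model}
y=Ax,
\end{equation}
where $A$ is an $M\times N$ matrix with $M<N$. Recovery is called uniform when one matrix serves for all $s$-sparse vectors.

Many greedy algorithms for (\ref{model}) alternate between choosing an index set and solving a least squares problem on it. Orthogonal matching pursuit (OMP) adds one index per iteration. It achieves uniform recovery in $O(s)$ iterations under the restricted isometry property (RIP) \cite{Zhang}. Graded hard thresholding pursuit has a similar guarantee \cite{BFH}. Generalized OMP (GOMP) \cite{WKS} adds $b$ indices at a time in order to save iterations. It succeeds within $\max\{s,\lfloor 8s/b\rfloor\}$ iterations when $\delta_{\max\{9,b+1\}s}\leq1/8$ \cite{WKLS}; see also \cite{Xu}.

Null space tuning with hard thresholding and feedbacks (NST+HT+FB) was introduced by Li, Liu and Mi \cite{LLM}. Under a preconditioned RIP it terminates within a constant multiple of $s$ iterations \cite{HLSW}. Han, Li and Song \cite{HLS} let the size of its index set follow a prescribed function $f$. Their method is Algorithm 1.

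\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm 1}\quad AdptNST+HT+$f$-FB\\
\hline
{\bf Input:} $A$, $y$, $f$.\quad {\bf Initialize:} $k=0$, $T_0=\emptyset$, $u^0=0$.\\
{\bf While} $Au^k\neq y$ {\bf do}\\
\qquad $k=k+1$;\quad $x^{k}=u^{k-1}+A^*(AA^*)^{-1}(y-Au^{k-1})$;\\
\qquad $T_k=$ the indices of the $f(k)$ largest absolute entries of $x^k$;\\
\qquad $u^k_{T_k}=x^k_{T_k}+(A_{T_k}^*A_{T_k})^{-1}A_{T_k}^*A_{T_k^c}x^k_{T_k^c}$;\quad $u^k_{T_k^c}=0$;\\
{\bf end while}\\
\hline
\end{tabular}
\end{center}

Since $Ax^k=y$, the feedback $u^k$ is the least squares solution on $T_k$. It is defined only while $f(k)\leq M$. We call $f$ a \emph{schedule} if it is integer valued and strictly increasing, with $f(0)=0$. Let $s^*(A,f)$ be the largest $s$ such that Algorithm 1 recovers every $s$-sparse vector, however ties are broken.

In \cite{HLS}, the error is shown to contract at iteration $k\geq s$ if
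\begin{equation}\label{old}
2\gamma_{s+f(k-1)+f(k)}^2+\delta_{s+f(k)}^2<1,
\end{equation}
where $\delta_t$ and $\gamma_t$ are the restricted isometry constants of $A$ and $(AA^*)^{-1/2}A$. On experimental grounds, $f(k)=k^2$ is recommended there as a large acceleration with little loss of accuracy. This raises the question of how far a schedule can accelerate uniform recovery, and at what cost in measurements.

The existing analyses do not determine this cost. A trace computation gives $\gamma_1\geq1-M/N$, so (\ref{old}) forces $M>0.29N$. Moreover, the guarantees above control all index sets of the size used by the algorithm. A small restricted isometry constant of order $t$ requires $M\geq ct\log(eN/t)$ \cite[Chapter 10]{FR}. Every selected index, true or false, is therefore charged a logarithmic number of measurements.

The main contribution of this article is a pair of nearly matching bounds.
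\begin{itemize}
\item For almost every real or complex matrix with $N\geq M+2$, uniform recovery takes at least $s$ iterations. Hence every schedule needs $M\geq f(s)$ (Theorem \ref{lower}).
\item For real Gaussian matrices with $N\geq M^C$, and schedules whose $k$th increment lies between $\min\{k,10^5\}$ and $\Delta$, the condition $M\geq f(s)+C(s+\Delta)\log^5N$ suffices with high probability (Theorem \ref{upper}).
\end{itemize}
For $f(k)=k^2$ they locate $s^*$ at $\sqrt M$, up to an additive $O(\log^5N)$. The second bound also holds for GOMP. There it removes the logarithmic factor from the order $bs\log(N/(bs))$ required by \cite{WKLS}, when $b$ and $s$ are large compared with $\log^5N$.

The lower bound is a short perturbation argument. That rapidly decaying vectors are slow to recover was observed for subspace pursuit in \cite{DM}. Most of the work lies in the upper bound, where $|T_k|$ comes close to $M$ and the RIP of that order fails. We show that $A$ keeps an RIP of small order after the columns in $T_k$ are projected out, for every $T_k$ that the algorithm can reach from any sparse signal.

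Several ingredients are borrowed. The projected RIP appears in \cite{DW}, where it is deduced from the ordinary RIP. The descent argument follows the analysis of OMP in \cite{Zhang}. The passage to a planted distribution is a standard device for random structures \cite{AC}, and the random perturbation in Lemma \ref{exits} is in the spirit of smoothed analysis \cite{ST}.

The following notation is used. The support of $x$ is $S$, the columns of $A$ are $a_l$, and the standard basis vectors are $e_l$. The orthogonal projection onto the range of $A_T$ is $P_T$, and $P_T^\perp=I-P_T$. A dagger denotes the pseudoinverse. Vectors on an index set are padded with zeros when needed. Unmarked norms are Euclidean or spectral norms, and $\|\cdot\|_F$ is the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

\section{Main results}

\subsection{A lower bound for almost every matrix}

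\begin{lemma}\label{generic}
Let $N\geq M+2$. Almost every real or complex $M\times N$ matrix has the following properties. Any $M$ columns are independent. Whenever $|T|<M$ and $j\notin T$, the entries of
\[
v(T,j)=A_T^\dagger a_j+A^\dagger P_T^\perp a_j
\]
have pairwise different moduli.
\end{lemma}

\begin{proof}
The first property is clear. For $l\neq l'$, the difference $|v_l|^2-|v_{l'}|^2$ is a rational function of the real coordinates of $A$, defined wherever $A$ has rank $M$ and $A_T$ is injective. It suffices to find one such matrix at which it is nonzero. In the two examples below, $M$ columns form an identity matrix and unspecified columns are zero.

Suppose that one of the two indices, say $l$, lies in $T$. Let the identity columns include $T$ but not $j$, and put $a_j=a_l$. Then $v=e_l$.

Otherwise $l,l'\notin T$, and we may assume $l'\neq j$. Let the identity columns include $T\cup\{j\}$ and avoid $\{l,l'\}\setminus\{j\}$, and put $a_l=a_j$. Then $v_{l'}=0$ and $v_l\in\{1/2,1\}$.
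\end{proof}

\begin{theorem}\label{lower}
Let $N\geq M+2$ and let $A$ have the properties in Lemma \ref{generic}. Suppose that $f(k)<M$ for $k<K$ and $f(K)<N$; no monotonicity is assumed. Then there is a $(K+1)$-sparse vector $x$ for which no ties occur in $x^1,\ldots,x^K$ and
\[
S\not\subset T_k\qquad(0\leq k\leq K).
\]
Consequently, $s^*(A,f)\leq\max\{k:f(k)\leq M\}$ for every schedule $f$.
\end{theorem}

\begin{proof}
For $K=0$ take $x=e_1$. Suppose that a $K$-sparse $x$ has the stated properties up to iteration $K-1$. Because there are no ties, $T_1,\ldots,T_{K-1}$ are unchanged by sufficiently small perturbations of $x$.

Choose $j\in S\setminus T_{K-1}$ and add a small real $t$ to $x_j$. This adds $tv$ to $x^K$, where $v=v(T_{K-1},j)$. For $l\neq l'$, the polynomial
\[
t\longmapsto|x^K_l+tv_l|^2-|x^K_{l'}+tv_{l'}|^2
\]
has a nonzero leading coefficient. Hence a suitable $t$ removes all ties from $x^K$, and $T_K$ is then also stable under small perturbations. If $S\subset T_K$, add to $x$ a sufficiently small nonzero entry outside $T_K$. This completes the induction.

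For the last assertion take $K=\max\{k:f(k)\leq M\}$. None of $u^0,\ldots,u^K$ equals $x$, and no later iterate is defined.
\end{proof}

\begin{remark}
One may extend the algorithm by accepting any least squares solution when $M<f(k)<N$. The residual then vanishes and the algorithm stops. By Theorem \ref{lower}, this raises the bound on $s^*$ by at most one.
\end{remark}

\subsection{Properties characterized via a projected RIP}

From now on, signals are real and $A$ has independent standard normal entries. The scaling of $A$ does not affect the algorithm. Up to and including Lemma \ref{key}, $f$ is a schedule and we assume
\begin{equation}\label{standing}
\begin{gathered}
1\leq K\leq s,\qquad f(k)-f(k-1)\leq\Delta\quad(1\leq k\leq K),\\
N\geq M^{C_0},\qquad D:=M-f(K)\geq C_0(s+\Delta)\log^5N,
\end{gathered}
\end{equation}
where $\Delta$ is an integer. Put $b_*=10^5$ and
\[
\varepsilon=\frac{c_1}{\log^2N},\qquad L=C_2s,\qquad d=2(L+\Delta),\qquad\lambda=C_3d\log N.
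\]
The constants are chosen in the order $c_1,C_2,C_3,C_0$, the first small and the others large. We take $C_2\geq b_*$ to be an even integer. In the lemmas, unnumbered constants do not depend on these four. A large $C_0$ ensures that $M$ is large, that the fixed powers of $M$ below are smaller than the fixed positive powers of $N$, and that
\begin{equation}\label{room}
\sqrt{\lambda/D}\leq c_1\varepsilon.
\end{equation}

\emph{Step} $i$ is the passage from $T_i$ to $T_{i+1}$. The indices in $T_{i+1}\setminus T_i$ \emph{enter} at this step, and those in $T_i\setminus T_{i+1}$ \emph{exit}. Let $n_i\geq f(i+1)-f(i)$ be the number that enter. Write
\[
D_i=M-f(i),\quad r^i=P_{T_i}^\perp y,\quad\hr^i=\frac{r^i}{\|r^i\|},\quad\rho_i=\frac{\|r^i\|}{\sqrt{D_i}},\quad\tau_i=\|x_{T_i^c}\|,\quad\xi^i=\frac{x_{T_i^c}}{\tau_i}.
\]

Let $\Omega$ be the event that any $M$ columns are independent, all columns have norm at most $2\sqrt M$, and all singular values of $A$ lie within $2\sqrt M$ of $\sqrt N$. The usual Gaussian bounds \cite[Chapter 9]{FR} give
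\[
\Pr(\Omega^c)\leq(N+2)e^{-M/2}\leq\frac1{3N}.
\]
The rest of this subsection takes place on $\Omega$. In particular, $\tau_i=0$ implies $u^i=x$.

\begin{lemma}\label{select}
Let $\kappa=N^{-1/3}$. At each step $i$ there is $t_i\in[0,3\sqrt M]$ such that
\begin{align*}
|\langle a_l,\hr^i\rangle|&\geq t_i-\kappa&&\text{if $l$ enters},\\
|\langle a_l,\hr^i\rangle|&\leq t_i+\kappa&&\text{if }l\notin T_i\cup T_{i+1},\\
|u^i_l|&\leq3\sqrt M\,\|r^i\|/N&&\text{if $l$ exits}.
\end{align*}
\end{lemma}

\begin{proof}
Since $\|N(AA^*)^{-1}-I\|\leq5\sqrt{M/N}$, we have
\[
|Nx_l^{i+1}-Nu_l^i-\langle a_l,r^i\rangle|\leq\kappa\|r^i\|.
\]
Here $u^i_l=0$ off $T_i$, and $\langle a_l,r^i\rangle=0$ on $T_i$. Take for $t_i$ the minimum of $N|x_l^{i+1}|/\|r^i\|$ over the entering indices. It is at most $2\sqrt M+\kappa$, and it bounds the same quantity for every $l\notin T_{i+1}$.
\end{proof}

No other property of the selection rule will be used.

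\begin{definition}
For index sets $T,W$ with $|T|<M$, put
\[
\Gamma(T,W)=\frac{A_W^*P_{T\setminus W}^\perp A_W}{M-|T|}.
\]
The set $T$ is \emph{regular} if $\|\Gamma(T,W)-I\|\leq\varepsilon$ whenever $|W|\leq d$. Step $i<K$ is \emph{good} if $\tau_i>0$, $T_i$ is regular, and at most $L$ exits occur in steps $0,\ldots,i$ together.
\end{definition}

\begin{lemma}\label{local}
Suppose that $\tau_i>0$, $W\supset S$, and $\Gamma=\Gamma(T_i,W)$ satisfies $\|\Gamma-I\|\leq\varepsilon$. Put $U=T_i\cap W$ and $h=(x-u^i)_W/\tau_i$. Then
\begin{equation}\label{formula}
h=\xi^i-\Gamma_{UU}^{-1}(\Gamma\xi^i)_U,\qquad r^i=\tau_iP_{T_i\setminus W}^\perp A_Wh,
\end{equation}
and
\begin{equation}\label{near}
\|h-\xi^i\|\leq2\varepsilon,\qquad\Big\|\frac{A_W^*\hr^i}{\sqrt{D_i}}-\xi^i\Big\|\leq10\varepsilon,\qquad0.999\leq\frac{\rho_i}{\tau_i}\leq1.001.
\end{equation}
In particular, $r^i\neq0$.
\end{lemma}

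\begin{proof}
Eliminate the coordinates in $T_i\setminus W$ from the least squares problem. It remains to minimize $h^*\Gamma h$ subject to $h=\xi^i$ on $W\setminus U$, which gives (\ref{formula}). Since $\xi^i_U=0$, we have $\|(\Gamma\xi^i)_U\|\leq\varepsilon$. Thus $\|h-\xi^i\|\leq2\varepsilon$ and $\|\Gamma h-\xi^i\|\leq4\varepsilon$. Now use $A_W^*r^i=\tau_iD_i\Gamma h$ and $\|r^i\|^2=\tau_i^2D_i\langle\xi^i,\Gamma h\rangle$.
\end{proof}

Order $S$ by decreasing modulus, let $\bar x_1\geq\bar x_2\geq\cdots$ be the moduli, and put $\sigma_j^2=\sum_{m>j}\bar x_m^2$. When $\tau_i>0$, let $j_i$ be the least $j$ with $\sigma_j\leq\tau_i/2$. Let $H_i$ consist of those of the first $j_i$ indices of $S$ that are missing from $T_i$. Then $\|x_{H_i}\|^2\geq3\tau_i^2/4$. Put
\[
q_i=|H_i|,\qquad\omega_i=\min\{1,n_i/q_i\},\qquad J_i=\{j_i-q_i,\ldots,j_i-1\}.
\]
The $q_i$ smallest of the first $j_i$ moduli have squared sum at most $\|x_{H_i}\|^2\leq\tau_i^2$. Therefore
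\begin{equation}\label{window}
\tau_i/2<\sigma_j\leq\sqrt5\,\tau_i/2\qquad(j\in J_i).
\end{equation}
Call step $i$ \emph{fast} if $\omega_i=1$, and \emph{slow} otherwise.

\begin{lemma}\label{descent}
Suppose that steps $0,\ldots,k-1$ are good, and let $\cF$ be the set of fast steps among them. Then:
\begin{enumerate}
\item[(i)] $\rho_{i+1}^2\leq(1-\omega_i/5)\rho_i^2$ for $i<k$;
\item[(ii)] the slow steps among them contain at most $32s$ entries, and hence at most $32s$ exits;
\item[(iii)] $\|\sum_{i\in\cF}\xi^i(\xi^i)^*\|\leq19$, and $|\langle\hr^i,\hr^j\rangle|\leq0.92$ for distinct $i,j\in\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (\ref{near}), $\|A_{H_i}^*\hr^i\|\geq0.8\sqrt{D_i}$. Let $B$ consist of the $\min\{n_i,q_i\}$ entering indices with the largest absolute correlations with $\hr^i$. By Lemma \ref{select}, the $m$th largest absolute correlation in $B$ is at least the $m$th largest in $H_i$, minus $2\kappa$. Hence $g=A_B^*\hr^i$ satisfies $\|g\|\geq0.7\sqrt{D_i\omega_i}$.

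Let $E$ be the exiting set and $w=P_{T_i\setminus E}^\perp A_Bg$. This vector lies in the range of $A_{T_{i+1}}$, and $\langle w,\hr^i\rangle=\|g\|^2$. Regularity with $W=E\cup B$ gives $\|w\|^2\leq(1+\varepsilon)D_i\|g\|^2$. Thus $\|P_{T_{i+1}}\hr^i\|^2\geq\omega_i/3$. Since $r^{i+1}=P_{T_{i+1}}^\perp(r^i+A_Eu_E^i)$ and $\omega_i\geq1/s$,
\[
\|r^{i+1}\|^2\leq\big(\sqrt{1-\omega_i/3}+6M^2/N\big)^2\|r^i\|^2\leq(1-\omega_i/4)\|r^i\|^2.
\]
Finally, $D_i/D_{i+1}\leq1+\min\{n_i,\Delta\}/D\leq1+\omega_i/100$.

(ii) For an integer $p$, say that step $i$ has \emph{level} $p$ if $2^{p-1}<\rho_i\leq2^p$. By (i), the numbers $\omega_i$ in one level sum to at most $5\log4+1<8$. By (\ref{window}), a step of level $p$ has $2^{p-3}<\sigma_j\leq2^{p+1}$ for all $j\in J_i$. Hence each $j\in\{0,\ldots,s-1\}$ occurs in the sets $J_i$ of at most four levels. If $Q_p$ is the largest $q_i$ in level $p$, it follows that $\sum_pQ_p\leq4s$. At a slow step $n_i=\omega_iq_i$, so these numbers sum to at most $8\sum_pQ_p\leq32s$.

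(iii) If $j$ is the $m$th fast step after $i\in\cF$, then (i) and (\ref{near}) give
\[
0\leq\langle\xi^i,\xi^j\rangle\leq\tau_j/\tau_i\leq0.9^m.
\]
The Gram matrix of these vectors therefore has row sums at most $19$.

Let $W$ consist of $S$ and all indices that have exited. Since $A^*\hr^j$ vanishes on $T_j$, (\ref{near}) gives
\[
|\langle r^i,\hr^j\rangle|=|\langle(x-u^i)_W,A_W^*\hr^j\rangle|\leq\tau_i\sqrt{D_j}\,(0.9+C\varepsilon).
\]
Divide by $\|r^i\|\geq0.999\,\tau_i\sqrt{D_i}$ and use $D_j\leq D_i$.
\end{proof}

\begin{lemma}\label{count}
Suppose that the increments $f(k)-f(k-1)$ are at least $b_*$ for $k_0<k\leq K$, and that $k_0+|S|\leq K$. If every step $i<K$ before recovery is good, then $x$ is recovered within $k_0+|S|$ iterations.
\end{lemma}

\begin{proof}
We first show that, at a good step $i\geq k_0$,
\begin{equation}\label{lock}
|x_l|\geq\tau_i/128\quad\Longrightarrow\quad l\in T_{i+1}.
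\end{equation}
If $l\in T_i$, then $|u_l^i|\geq\tau_i/200$ by (\ref{near}), so $l$ cannot exit. If $l\notin T_i\cup T_{i+1}$, then (\ref{near}) and Lemma \ref{select} show that every entering column has absolute correlation at least $\sqrt{D_i}/200$ with $\hr^i$. A set $B$ of $b_*$ such columns would satisfy $\|(P_{T_i}^\perp A_B)^*\hr^i\|^2\geq2.5D_i$, contrary to regularity. This proves (\ref{lock}).

Later good steps $i'$ have $\tau_{i'}\leq2\tau_i$, by Lemma \ref{descent}(i). An index with $|x_l|\geq\tau_i/64$ therefore belongs to all subsequent index sets up to $T_K$.

Suppose that the first $j<|S|$ indices of $S$ belong to all index sets from $T_{i_0}$ on, where $k_0\leq i_0\leq k_0+j$. This holds for $j=0$ and $i_0=k_0$. Let $m\geq1$ be least with $\bar x_{j+m}\geq\sigma_{j+m-1}/8$, and put $\sigma=\sigma_{j+m-1}$. Then $j+m\leq|S|$, and minimality gives
\[
\tau_i\leq\sigma_j\leq(64/63)^{(m-1)/2}\sigma\leq2^{m/64}\sigma\qquad(i\geq i_0).
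\]
Consider the good steps $i\geq i_0$ with $\tau_i>8\sigma$. There are none if $m\leq192$. Otherwise they occupy at most $m/64$ levels. Their sets $J_i$ lie in $\{j,\ldots,j+m-1\}$, so the levelwise maxima $Q_p$ of their $q_i$ sum to at most $4m$. A level contains at most $8(1+Q_p/b_*)$ of these steps. Their total number is thus at most $m/8+32m/b_*\leq m-1$.

Unless $x$ has already been recovered, some step $i$ with $i_0\leq i\leq i_0+m-1$ therefore has $\tau_i\leq8\sigma\leq64\bar x_{j+m}$. The first $j+m$ indices then belong to all index sets from $T_{i_0+m}$ on. Induction completes the proof.
\end{proof}

\subsection{The index sets that can be reached}

It remains to show that all steps are good, simultaneously for all signals. We use a union bound over runs of the algorithm. A false index can be chosen in about $N$ ways, but the small probability that its column is selected cancels this factor.

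Write $p(\theta)=\Pr(|g|\geq\theta)$ for a standard normal $g$. For $\theta\geq0$, the function $p(\theta)e^{\theta^2/2}$ is nonincreasing and $-p'(\theta)/p(\theta)\leq1+\theta$. We also use \cite[Lemma 1]{LM}: for independent standard normal $g_m$ and weights $w_m\geq0$,
\begin{equation}\label{chi}
\Pr\Big(\Big|\sum_mw_m(g_m^2-1)\Big|>2\|w\|\sqrt\lambda+2\|w\|_\infty\lambda\Big)\leq2e^{-\lambda}.
\end{equation}
Outside this event, $\sum_mw_mg_m^2\leq2\|w\|_1+3\|w\|_\infty\lambda$.

\begin{lemma}\label{net}
There is a set $\mathcal X$ of at most $N^{7s}$ nonzero $s$-sparse vectors with the following property. For every nonzero $s$-sparse $x$, some $z\in\mathcal X$ has the same support and satisfies
\[
\Big|\frac{x_l}{\|x_{T^c}\|}-\frac{z_l}{\|z_{T^c}\|}\Big|\leq N^{-3}
\qquad\text{whenever }x_{T^c}\neq0\text{ and }|x_l|\leq\|x_{T^c}\|.
\]
\end{lemma}

\begin{proof}
Keep the ordered support and the signs, scale $\bar x_1$ to one, and round each ratio $\bar x_{j+1}/\bar x_j$ up to a multiple of $N^{-4}$. There are at most $N^{7s}$ outcomes. Any product of these ratios changes by at most $sN^{-4}$.

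Let $a=\|x_{T^c}\|_\infty$. Every ratio $|x_l|/a\leq\sqrt s$ then changes by at most $s^2N^{-4}$, and $\|x_{T^c}\|/a\geq1$ changes by at most $s^{3/2}N^{-4}$. Their quotient changes by at most $Cs^2N^{-4}\leq N^{-3}$.
\end{proof}

\begin{definition}
Let $\eta=M^{-2}$ and $v\leq2d$. A \emph{$v$-record} consists of the following deterministic data:
\begin{itemize}
\item a length $k<K$ and sets $T_0,\ldots,T_k$ with $|T_i|=f(i)$, having at most $L$ exits;
\item a vector $z\in\mathcal X$ with $z_{T_i^c}\neq0$ for $i\leq k$, and a set $V\supset\supp z$ with $|V|\leq v$;
\item a set $\cF\subset\{0,\ldots,k-1\}$ containing every step at which an index outside $V$ enters for the first time;
\item thresholds $\theta_i\in(\eta/4)\mathbb Z\cap[-1,3\sqrt M]$ for $i\in\cF$.
\end{itemize}
For a record, $\tau_i,\xi^i,u^i,\hr^i$ are computed from $z$ and $T_i$, and we require $\|\sum_{i\in\cF}\xi^i(\xi^i)^*\|\leq20$. Let $B_i$ be the set of indices outside $V$ that first enter at step $i$. Put $b_i=|B_i|$ and $R=V\cup\bigcup_iB_i$. The matrix $A$ \emph{fits} the record if, for all $i\in\cF$,
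\begin{equation}\label{fit}
\begin{aligned}
|\langle a_l,\hr^i\rangle|&\geq\theta_i&&(l\in B_i),\\
|\langle a_l,\hr^i\rangle|&\leq\theta_i+\eta&&(l\notin R),\\
|\langle\hr^j,\hr^i\rangle|&\leq0.95&&(j\in\cF\setminus\{i\}).
\end{aligned}
\end{equation}
The record is \emph{tame} if the sum of $b_i\theta_i^2$ over all $i$ with $\theta_i^2>4\log N$ is at most $\lambda$.
\end{definition}

Note that $b_i\leq\Delta+L=d/2$ and $|R|\leq2M$. Each record has a \emph{planted distribution} $\mathbb Q$ for $A_R$. First draw the columns in $V$ as independent standard Gaussian vectors. Then, in increasing order of $i\in\cF$, draw those in $B_i$ independently from the standard Gaussian law conditioned on $|\langle a_l,\hr^i\rangle|\geq\theta_i$. This is well defined because $\hr^i$ depends only on columns already drawn.

\begin{lemma}\label{moment}
Attach to every $v$-record an event $\mathcal A$ that depends only on $A_R$. Then
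\[
\sum_{v\text{-records}}\Pr(A\text{ fits the record, and }\mathcal A)\leq N^{C(s+v)}M^{6L}\Big(\max_{\text{tame records}}\mathbb Q(\mathcal A)+e^{-\lambda/4}\Big).
\]
\end{lemma}

\begin{proof}
List $R$ as $V,B_0,B_1,\ldots$, each set in increasing order. Apart from the first entries of the $B_i$, at most $v+2L$ changes of membership occur. Each is specified by a step and a position in the list. Call these changes, together with $k,z,V,\cF,(b_i),(\theta_i)$, the \emph{shape} of the record. There are at most $N^{C(s+v)}M^{6L}$ shapes, and at most $\prod_iN^{b_i}/b_i!$ records of each shape.

Fix a shape and put $p_i=p(\theta_i)$. The first condition in (\ref{fit}) has probability exactly $\prod_ip_i^{b_i}$, and conditioning on it gives $\mathbb Q$. Now fix $A_R$ satisfying the third condition. The second condition has conditional probability at most $e^{-(N-|R|)\pi}$, where $\pi$ is the Gaussian measure of
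\[
\bigcup_{i\in\cF}\{a:|\langle a,\hr^i\rangle|>\theta_i+\eta\}.
\]
The $i$th set has measure $p(\theta_i+\eta)\geq(1-4M^{-3/2})p_i$. If some $p_i\geq N^{-1/2}$, the shape therefore contributes at most $N^{2M}e^{-\sqrt N/4}\leq e^{-\lambda/4}$.

Otherwise all thresholds exceed $\sqrt{(\log N)/2}$. Two jointly Gaussian standard variables with correlation at most $0.95$ in modulus satisfy, for $0\leq\theta\leq\theta'$,
\[
\Pr(|g|>\theta,\,|g'|>\theta')\leq\Pr\big(\max_\pm|g\pm g'|>2\theta\big)\leq2p\big(2\theta/\sqrt{3.9}\big)\leq2e^{-\theta^2/78}p(\theta).
\]
Bonferroni's inequality now gives $(N-|R|)\pi\geq(1-1/M)N\sum_ip_i$. The shape contributes at most the largest $\mathbb Q(\mathcal A)$ among its records, multiplied by
\[
\prod_{i\in\cF}\frac{(Np_i)^{b_i}}{b_i!}\,e^{-(1-1/M)Np_i}.
\]
Since $t^be^{-t}/b!\leq1$, the $i$th factor is at most $(1-1/M)^{-b_i}$. As $\sum_ib_i\leq2M$, the product is at most $C$. If $\theta_i^2>4\log N$, the $i$th factor is also at most $e^{-b_i\theta_i^2/4}$. A shape that is not tame thus contributes at most $Ce^{-\lambda/4}$. Sum over the shapes.
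\end{proof}

The next lemma shows that the planted columns do little damage. Each batch $B_i$ is biased towards one direction. These directions are nearly orthogonal, so the biases do not accumulate.

\begin{lemma}\label{planted}
Consider a tame record in which every exiting index lies in $V$, and put $F_i=T_i\setminus V=\bigcup_{j<i}B_j$. Let $\mathcal A$ be the event that
\begin{equation}\label{hyp}
\Big\|\frac{A_V^*\hr^i}{\sqrt{D_i}}-\xi^i\Big\|\leq30\varepsilon,\qquad\|P_{F_{i+1}}\hr^i\|\leq30\varepsilon\qquad(i\in\cF),
\end{equation}
but $\|\Gamma(T_k,V)-I\|>\varepsilon$. Then $\mathbb Q(\mathcal A)\leq e^{-\lambda/4}$.
\end{lemma}

\begin{proof}
Fix a unit vector $\psi\in\mathbb R^V$ and put $w_0=A_V\psi$. Enumerate the columns of $F_k$ in the order in which they are drawn, and let $w_m$ be the projection of $w_0$ orthogonally to the first $m$ of them. Below, $i=i(m)$ is the step of the $m$th column. We have $M-m\geq D$ and $|M-m-D_i|\leq3d$.

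Let $X_m$ be the component of the $m$th column along $w_{m-1}/\|w_{m-1}\|$. Let $Y_m$ be its squared distance from the span of $w_{m-1}$ and the preceding $m-1$ columns. Then
\begin{equation}\label{product}
\log\frac{\|w_0\|^2}{\|w_n\|^2}=\sum_{m\leq n}\log\Big(1+\frac{X_m^2}{Y_m}\Big).
\end{equation}
The $m$th column can be written as $g_m+(\zeta_m-\langle g_m,\hr^i\rangle)\hr^i$. Here $g_m$ is a standard Gaussian vector, $\zeta_m$ is a standard normal variable conditioned on $|\zeta_m|\geq\theta_i$, and all these are independent of each other and of $A_V$. By the monotonicity of $p(\theta)e^{\theta^2/2}$, the variable $\zeta_m^2$ is stochastically dominated by $\theta_i^2+\chi_2^2$. With $\alpha_m=\langle w_{m-1},\hr^i\rangle/\|w_{m-1}\|$,
\[
X_m=\sqrt{1-\alpha_m^2}\,G_m+\alpha_m\zeta_m,
\]
where $G_m$ is standard normal given the preceding columns and all the $\zeta$'s.

Put $\beta_i=200(|\langle\psi,\xi^i\rangle|+\varepsilon)$. Define $\tilde X_m$ like $X_m$, with $\alpha_m$ replaced by zero whenever $|\alpha_m|>\beta_i$. We claim that, outside an event of probability $CMe^{-\lambda}$, for all $m,n\leq|F_k|$,
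\begin{gather}
\big|\|w_0\|-\sqrt M\big|+|\tilde X_m|+\big|\sqrt{Y_m}-\sqrt{M-m}\big|\leq C\sqrt\lambda,\label{single}\\
\Big|\sum_{m\leq n}\frac{\tilde X_m^2-1}{M-m}\Big|\leq Cc_1\varepsilon.\label{sum}
\end{gather}
Tameness gives $\theta_{i(m)}^2\leq\lambda$. Hence (\ref{single}) follows from the representation of the columns and Gaussian norm concentration.

For (\ref{sum}), expand the square. The sum of $(G_m^2-1)/(M-m)$ is $O(\sqrt{\lambda/D})$ by (\ref{chi}). The terms containing $\alpha_m^2$ are bounded by
\begin{align*}
\sum_m\frac{\beta_{i(m)}^2(\zeta_m^2+G_m^2)}{M-m}
&\leq C\sum_{i\in\cF}\frac{\beta_i^2b_i(1+\theta_i^2)}{D_i}+\frac{C\lambda}D\\
&\leq C\log N\Big(\frac dD+\varepsilon^2\log M\Big)+\frac{C\lambda}D\ \leq\ Cc_1\varepsilon.
\end{align*}
The first inequality uses (\ref{chi}). The second uses tameness, $b_i\leq d$, $\sum_i\langle\psi,\xi^i\rangle^2\leq20$ and $\sum_ib_i/D_i\leq C\log M$.

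For the cross terms, condition on values of the $\zeta$'s with $\sum_m\beta_{i(m)}^2\zeta_m^2/(M-m)\leq1$. These terms then form a martingale with conditionally Gaussian increments, whose conditional variances sum to at most $4/D$. Each partial sum is at most $\sqrt{8\lambda/D}$ in modulus, except with probability $2e^{-\lambda}$. Together with (\ref{room}), this proves (\ref{sum}).

Assume (\ref{hyp}), (\ref{single}) and (\ref{sum}). We show by induction that
\begin{equation}\label{track}
\Big|\frac{\|w_n\|^2}{M-n}-1\Big|\leq\frac\varepsilon4.
\end{equation}
This holds for $n=0$. Suppose that it holds before $n$, and let $m\leq n$. Since $\hr^i$ is orthogonal to the columns in $F_i$,
\[
|\langle w_{m-1},\hr^i\rangle|\leq|\langle w_0,\hr^i\rangle|+\|w_{|F_i|}\|\,\|P_{F_{i+1}}\hr^i\|.
\]
Hence $|\alpha_m|\leq\beta_i$ and $X_m=\tilde X_m$. By (\ref{single}),
\[
\log\Big(1+\frac{X_m^2}{Y_m}\Big)=\Big(1+O\Big(\sqrt{\frac\lambda{M-m}}\Big)\Big)\frac{\tilde X_m^2}{M-m}.
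\]
By (\ref{sum}), the terms $\tilde X_m^2/(M-m)$ sum to at most $2$ on each dyadic range of $M-m$. The errors above therefore sum to $O(\sqrt{\lambda/D})$. It follows that (\ref{product}) equals $\log(M/(M-n))+O(c_1\varepsilon)$. This proves (\ref{track}) when $c_1$ is small.

At $n=|F_k|$ we have $|M-n-D_k|\leq2d$, so $|\psi^*\Gamma(T_k,V)\psi-1|\leq\varepsilon/2$. Apply this to a $1/4$-net of the unit sphere, of size at most $9^{2d}$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. Thus $\mathbb Q(\mathcal A)\leq9^{2d}CMe^{-\lambda}\leq e^{-\lambda/4}$.
\end{proof}

An index can exit only when its least squares coefficient nearly vanishes. Many such coincidences are unlikely, even among the matrices that fit a record.

\begin{lemma}\label{exits}
Fix a record and a set $\mathcal E$ of $L/2$ pairs $(l,i)$ with $i\in\cF\cup\{k\}$ and $l\in T_i$. Let $W$ consist of $\supp z$ and the indices $l$ in these pairs. Let $\mathcal G$ be the set of matrices such that
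\begin{itemize}
\item all columns have norm at most $2\sqrt M$, and (\ref{fit}) holds with margin $\eta/8$;
\item $\|\Gamma(T_i,W)-I\|\leq\varepsilon$ for $i\in\cF\cup\{k\}$;
\item $|u_l^i|\leq N^{-1/2}\tau_i$ for $(l,i)\in\mathcal E$.
\end{itemize}
Then $\Pr(A\in\mathcal G)\leq4N^{-cL}\Pr(A\text{ fits the record})$.
\end{lemma}

\begin{proof}
For a $W\times W$ matrix $\Theta$, obtain $A^\Theta$ from $A$ by replacing $A_W$ with $A_W(I+\Theta)$. Independently of $A$, draw a standard Gaussian vector $g\in\mathbb R^{\mathcal E}$ conditioned on $\|g\|\leq M$, an event of probability at least $1/2$. Put
\[
\Theta=N^{-1/4}\sum_{(l,i)\in\mathcal E}g_{l,i}\,e_l(\xi^i)^*.
\]
Since $\|\sum_{i\in\cF\cup\{k\}}\xi^i(\xi^i)^*\|\leq21$, we have $\|\Theta\|_F\leq5MN^{-1/4}$.

For fixed $\Theta$, the ratio of the densities of $A^\Theta$ and $A$ on $\mathcal G$ is $\exp(O(M^2\|\Theta\|_F))$. Hence
\begin{equation}\label{smooth}
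\Pr(A\in\mathcal G)\leq2\Pr(A^\Theta\in\mathcal G).
\end{equation}
The perturbation replaces $\Gamma=\Gamma(T_i,W)$ by $(I+\Theta)^*\Gamma(I+\Theta)$. Suppose that $A^\Theta\in\mathcal G$. By (\ref{formula}), undoing the perturbation changes each $\hr^i$ by $O(\|\Theta\|)$. It changes each column by $O(M\|\Theta\|)$. The margin absorbs these changes. Thus $A$ fits the record and satisfies $\|\Gamma(T_i,W)-I\|\leq2\varepsilon$ for $i\in\cF\cup\{k\}$.

Fix any $A$ with these two properties, and let $\phi_{l,i}(\Theta)$ be $u_l^i/\tau_i$ computed for $A^\Theta$. Formula (\ref{formula}) gives
\[
\phi_{l,i}(\Theta)=\phi_{l,i}(0)+\langle Z_{l,i},\Theta\rangle+O(\|\Theta\|_F^2),\qquad\|Z_{l,i}\|_F\leq C.
\]
Let $J$ be the $\mathcal E\times\mathcal E$ matrix with entries $\langle Z_{l,i},e_m(\xi^j)^*\rangle$. The perturbation $te_l(\xi^i)^*$ leaves $A_{T_i}$ unchanged and adds $t\tau_ia_l$ to $Az$. It therefore adds exactly $t$ to $\phi_{l,i}$, so $J$ has unit diagonal. Each row of $J$ has squared norm at most $21\|Z_{l,i}\|_F^2\leq C$.

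The singular values of $J$ consequently have sum at least $\operatorname{tr}J=L/2$, and their squares have sum at most $CL$. By the Cauchy--Schwarz inequality, at least $cL$ of them are at least $1/2$. If $A^\Theta\in\mathcal G$, then
\[
\|N^{1/4}\phi(0)+Jg\|\leq CM^3N^{-1/4}.
\]
This confines at least $cL$ orthonormal coordinates of $g$ to fixed intervals of length $N^{-1/5}$. Its probability is at most $2N^{-cL/5}$. Integrate over $A$ and use (\ref{smooth}).
\end{proof}

\begin{lemma}\label{key}
Under (\ref{standing}), with probability at least $1-1/N$, the event $\Omega$ holds and, for every $s$-sparse $x$, every step $i<K$ before recovery is good.
\end{lemma}

\begin{proof}
Suppose that $\Omega$ holds and that, for some $x$ and $k<K$, steps $0,\ldots,k-1$ are good, $\tau_k>0$, and step $k$ is not good. We form a record from this run. Take its sets $T_0,\ldots,T_k$, its set $\cF$ of fast steps before $k$, and the vector $z$ of Lemma \ref{net}. Choose the thresholds so that $\eta/4\leq t_i-\theta_i\leq\eta/2$. Let $V_0$ consist of $S$ and the indices that enter at slow steps before $k$. By Lemma \ref{descent}, $|V_0|\leq33s$.

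Replacing $x$ by $z$ changes $\xi^i$ by at most $N^{-2}$. When $T_i$ is regular, it changes $\hr^i$ by at most $CN^{-2}$. By Lemmas \ref{select} and \ref{descent}, every $V\supset V_0$ with $|V|\leq2d$ therefore gives a record for which (\ref{fit}) holds with margin $\eta/8$.

\emph{Case 1: $T_k$ is not regular.} Let $W$ be a set that violates regularity. Take for $V$ the union of $V_0$, $W$ and all indices that have exited. Then $|V|\leq2d$. For $w\in\mathbb R^W$,
\[
w^*\Gamma(T_k,W)w=\min\big\{(w+w')^*\Gamma(T_k,V)(w+w'):\ \supp w'\subset(T_k\cap V)\setminus W\big\}.
\]
Hence $\|\Gamma(T_k,V)-I\|>\varepsilon$.

We check (\ref{hyp}), applying (\ref{near}) to $z$. For the first bound, split $V$ into four parts of size at most $d/2$ and adjoin $S$ to each. For the second, note that $B_i\cap S=\emptyset$, so $\|A_{B_i}^*\hr^i\|\leq10\varepsilon\sqrt{D_i}$. The smallest singular value of $P_{F_i}^\perp A_{B_i}$ is at least that of $P_{T_i}^\perp A_{B_i}$, which is at least $\sqrt{D_i/2}$. Since $P_{F_i}\hr^i=0$, the second bound follows.

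The event of Lemma \ref{planted} thus occurs. By Lemma \ref{moment}, Case 1 has probability at most
\[
2N^{C(s+2d)}M^{6L}e^{-\lambda/4}\leq\frac1{3N}
\]
when $C_3$ is large.

\emph{Case 2: $T_k$ is regular.} Then more than $L$ exits occur in steps $0,\ldots,k$. By Lemma \ref{descent}(ii), at least $L/2$ of them occur at steps in $\cF\cup\{k\}$. Choose $L/2$ of these as $\mathcal E$, and take $V=V_0$.

For $(l,i)\in\mathcal E$, Lemma \ref{select} and (\ref{near}) give $|u_l^i|\leq4M\tau_i/N$ and $|x_l|\leq\tau_i$. By Lemma \ref{net} and (\ref{formula}), $|u_l^i|/\tau_i\leq N^{-1/2}$ still holds after $x$ is replaced by $z$. Thus $A\in\mathcal G$. There are at most $M^{3L}$ choices of $\mathcal E$ for each record. By Lemma \ref{exits}, and by Lemma \ref{moment} with $v=33s$ and the sure event, Case 2 has probability at most
\[
8N^{Cs}M^{9L}N^{-cL}\leq\frac1{3N}
\]
when $C_2$ and $C_0$ are large. Adding $\Pr(\Omega^c)$ completes the proof.
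\end{proof}

\subsection{Uniform recovery}

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. Let $b_*=10^5$, let $s\geq1$, and let $f$ be a schedule with
\[
\min\{k,b_*\}\leq f(k)-f(k-1)\leq\Delta\qquad(1\leq k\leq s+b_*).
\]
Let $A\in\mathbb R^{M\times N}$ have independent standard normal entries, where
\[
N\geq M^C,\qquad M\geq f(s)+C(s+\Delta)\log^5N.
\]
With probability at least $1-1/N$, AdptNST+HT+$f$-FB recovers every $s$-sparse $x\in\mathbb R^N$ from $y=Ax$ within $s+b_*$ iterations. If all these increments are at least $b_*$, it does so within $s$ iterations.
\end{theorem}

\begin{proof}
Take $K=s+b_*$. Since $f(K)\leq f(s)+b_*\Delta$, condition (\ref{standing}) holds with $s+b_*$ in place of $s$ when $C$ is large. Apply Lemma \ref{key}, and then Lemma \ref{count} with $k_0=b_*$ or $k_0=0$, respectively.
\end{proof}

\begin{remark}
In the last case, Theorem \ref{lower} shows that the worst-case number of iterations is exactly $s$.
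\end{remark}

\section{Quadratic and linear schedules}

This section applies the two theorems to the types of schedule compared in \cite{HLS}. Throughout, $A$ is real Gaussian and $N\geq M^C$.

\subsection{The schedule $f(k)=k^2$}

\begin{corollary}\label{square}
For $f(k)=k^2$, with probability at least $1-1/N$,
\[
\sqrt M-C\log^5N\leq s^*(A,f)\leq\sqrt M.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{lower}. For the lower bound, let $s=\lceil\sqrt M-C\log^5N\rceil$, which we may assume positive. Then $M-s^2\geq\sqrt M(C\log^5N-1)$, and we may take $\Delta=2(s+b_*)=O(\sqrt M)$. Theorem \ref{upper} applies when $C$ is large.
\end{proof}

The quadratic schedule thus has a square-root barrier for uniform recovery, whereas OMP reaches sparsity of order $M/\log N$ \cite{Zhang}. In that range of sparsities, the signals responsible for the barrier must have a very large dynamic range.

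\begin{corollary}
There is $c>0$ such that the following holds for $f(k)=k^2$ and $\log^5N\leq c\sqrt M$. With probability at least $1-1/N$, the algorithm recovers every real $x$ with
\[
|S|\leq cM/\log^5N,\qquad\min_{l\in S}|x_l|\geq e^{-\sqrt M/30}\|x\|.
\]
\end{corollary}

\begin{proof}
Condition (\ref{standing}) holds with $K=\lfloor\sqrt{M/2}\rfloor$, $\Delta=2K$ and $s=\lfloor cM/\log^5N\rfloor$. Work on the event of Lemma \ref{key}, and suppose that $x$ is not recovered within $K$ iterations. Any $j$ steps contain at least $j^2$ entries. By Lemma \ref{descent}(ii), at most $\sqrt{32s}\leq K/4$ steps are slow. At least $K/2$ of the steps $0,\ldots,K-2$ are therefore fast, and
\[
0<\tau_{K-1}\leq0.9^{K/2}\|x\|<e^{-\sqrt M/30}\|x\|.
\]
This contradicts the assumption on the smallest entry.
\end{proof}

\subsection{The schedules $f(k)=bk$ and comparison with GOMP}

For $f(k)=bk$ with $b\geq b_*$, uniform recovery requires $M\geq bs$. It holds with probability at least $1-1/N$ when
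\begin{equation}\label{gomp}
M\geq bs+C(s+b)\log^5N.
\end{equation}
The two bounds agree to leading order when $\min\{b,s\}/\log^5N\to\infty$.

GOMP adds the $b$ columns most correlated with the residual and removes none. It satisfies the conclusions of Lemma \ref{select} exactly, so the proof of Theorem \ref{upper} applies to it without change. For $b\geq b_*$ and $N\geq M^C$, condition (\ref{gomp}) therefore gives uniform recovery by GOMP within $s$ iterations. The RIP condition of \cite{WKLS} needs of order $bs\log N$ measurements in this range, although that result also covers noisy data.

\section{Conclusions}

For almost every matrix, no schedule reduces the worst-case number of iterations of AdptNST+HT+$f$-FB below $s$. A faster schedule therefore needs at least $f(s)$ measurements for exact uniform recovery. For sufficiently wide Gaussian matrices and the schedules of Theorem \ref{upper}, this number suffices up to an additive $O((s+\Delta)\log^5N)$.

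The upper bound is proved for noiseless real data and $N\geq M^C$, with large constants. It does not cover the ratio $N=2M$ used in the Gaussian experiments of \cite{HLS}, where only the lower bound applies. Whether $s^*=(1+o(1))\sqrt M$ also holds for the quadratic schedule at that ratio is not settled here.

\begin{thebibliography}{99}
\bibitem{AC} D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, in: Proc. 49th IEEE FOCS (2008) 793--802.
\bibitem{BFH} J.-L. Bouchot, S. Foucart, P. Hitczenko, Hard thresholding pursuit algorithms: number of iterations, Appl. Comput. Harmon. Anal. 41 (2016) 412--435.
\bibitem{DM} W. Dai, O. Milenkovic, Subspace pursuit for compressive sensing signal reconstruction, IEEE Trans. Inf. Theory 55 (2009) 2230--2249.
\bibitem{DW} M. A. Davenport, M. B. Wakin, Analysis of orthogonal matching pursuit using the restricted isometry property, IEEE Trans. Inf. Theory 56 (2010) 4395--4401.
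\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.
\bibitem{HLS} N. Han, S. Li, Z. Song, Efficient iterative thresholding algorithms with functional feedbacks and convergence analysis, arXiv:2005.06693.
\bibitem{HLSW} N. Han, S. Li, Z. Song, H. Wang, The finite steps of convergence of the fast thresholding algorithms with feedbacks, arXiv:1711.02359.
\bibitem{LM} B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000) 1302--1338.
\bibitem{LLM} S. Li, Y. Liu, T. Mi, Fast thresholding algorithms with feedbacks for sparse signal recovery, Appl. Comput. Harmon. Anal. 37 (2014) 69--88.
\bibitem{ST} D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385--463.
\bibitem{WKLS} J. Wang, S. Kwon, P. Li, B. Shim, Recovery of sparse signals via generalized orthogonal matching pursuit: a new analysis, arXiv:1304.0941.
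\bibitem{WKS} J. Wang, S. Kwon, B. Shim, Generalized orthogonal matching pursuit, IEEE Trans. Signal Process. 60 (2012) 6202--6216.
\bibitem{Xu} Z. Xu, The performance of orthogonal multi-matching pursuit under RIP, arXiv:1210.5323.
\bibitem{Zhang} T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inf. Theory 57 (2011) 6215--6221.
\end{thebibliography}

\end{document}
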